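# Median geometry and essential graphs for statistical equivalence classes of staged trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A staged tree model usually has many tree representations, and these can disagree about the mechanisms which generate the data. We determine the structure of this ambiguity for all finite staged trees, square-free or not. The staged tree parametrizations of a model, linked by elementary resizes, form a median graph, that is, the graph of a CAT(0) cube complex. As a consequence, a tree with $k$ stages has an essential graph with at most $4k$ vertices, which depends only on the model and is computable in polynomial time. The minimal primes of its edge ideal correspond exactly to the parametrizations without redundant stages. Conversely, every finite median graph is realized by the smallest parametrizations of some model, and counting equivalent staged trees is #P-hard. As an illustration we find all parametrizations of a model fitted to the Christchurch data.

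## 1 Introduction

The equivalence classes of Bayesian networks are well understood. Their members are connected by reversals of covered edges [8], each class is summarized by an essential graph [1], and its members can be counted in polynomial time [19]. Causal discovery rests on this theory, because observational data can support only those mechanisms on which a whole class agrees.

Staged trees [17] form a much larger family of discrete models, and for them only parts of such a theory exist. Görgen and Smith [14] connect equivalent square-free trees by swap and resize operators, and point out that no essential graph is available. Görgen, Bigatti, Riccomagno and Smith [12] use the minimal primes of a monomial ideal to list the trees with a given interpolating polynomial. Their method keeps the labels fixed and so finds only part of a class. Duarte, Marigliano and Sturmfels [9] decide whether two given trees are equivalent by comparing Horn matrices, and Duarte and Solus [10] treat the subclass of CStrees. None of these results describes the shape of an entire class. Still less is known when a stage can recur along a path: see [13].

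In this paper we describe that shape for every finite staged tree. The objects we classify are *floret systems*, which record the parametrization of a tree and forget its bracketing. A floret system stands to its trees as an acyclic digraph stands to its topological orders.

We show that the floret systems of a model are connected by elementary resizes (Theorem 1) and that the resulting graph is median (Theorem 2). This leads to an essential graph of linear size (Theorem 3). It can be computed in polynomial time, together with the stages on which all irredundant representations agree (Theorem 4). Finally, every median graph occurs (Theorem 5), so that counting is intractable, in contrast to Bayesian networks. The facts on median graphs which we use are collected in the appendix.

## 2 Staged trees and floret systems

### 2.1 Labels as count vectors

Throughout, $\Omega$ is a finite set of at least two *atoms*, and $\mathbb N$ includes $0$.

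**Definition 1 (Staged trees).** A *staged tree* $\mathcal T$ on $\Omega$ is a finite rooted tree with leaf set $\Omega$ and labeled edges. Every inner vertex has at least two outgoing edges, with distinct labels, and we call the set of these labels a *floret*. Any two florets must be equal or disjoint. The vertices with a given floret form a *stage*. The tree is *square-free* if no path from the root meets a stage twice.

Give each label a positive probability, so that each floret sums to one, and multiply along root-to-leaf paths. The distributions on $\Omega$ obtained in this way form the *model* $\mathcal M_{\mathcal T}$. Two staged trees on $\Omega$ are *statistically equivalent* if they have the same model.

The *interpolating polynomial* of $\mathcal T$ is the formal sum, over all root-to-leaf paths, of the products of their labels. The *count vector* of a label is the nonzero element of $\mathbb N^\Omega$ which records how often the label occurs on the path to each atom.

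**Lemma 1.** *Distinct labels have distinct count vectors, and every count vector has a zero entry.*

*Proof.* From any vertex we can reach a leaf while avoiding one prescribed label. This gives the zero entry. Given two labels, take an edge carrying one of them such that neither occurs above it. Pass through this edge and then avoid the other label. The two counts differ at the leaf reached. ∎

From now on we identify each label with its count vector. The *total* of a set $U$ of vectors is $\sigma(U)=\sum_{a\in U}a$. We write $v<w$ if $v\le w$ entrywise and $v\ne w$, and $\|v\|$ for the sum of the entries of $v$.

**Definition 2 (Floret systems).** The *floret system* of a staged tree is the set $F$ of its florets, each viewed as a set of vectors. We write $\Theta_F$ for the set of its labels.

The system $F$ determines the parametrization $p(\omega)=\prod_{a\in\Theta_F}\theta_a^{a(\omega)}$, and hence the model. Trees with the same system are different nested representations of one polynomial which use the same florets.

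**Remark 1.** Florets carry the causal content of a tree. For $a\in s\in F$ we have $\theta_a=\mathbb E_p[a]/\mathbb E_p[\sigma(s)]$. An intervention which replaces the probabilities on $s$ by $(\eta_a)_{a\in s}$ turns $p(\omega)$ into $p(\omega)\prod_{a\in s}(\eta_a/\theta_a)^{a(\omega)}$. So all equivalent trees having the floret $s$ agree on the effect of this intervention.

### 2.2 Splits and merges

The following two *moves* are elementary forms of the resize operator of [14].

* Let $t\in F$ and $U\subsetneq t$ with $|U|\ge2$. To **split off** $U$ is to replace $t$ by the two florets $U$ and $(t\setminus U)\cup\{\sigma(U)\}$.
* Let $s,t\in F$ with $\sigma(s)=a\in t$. To **merge** $s$ is to replace $s$ and $t$ by $(t\setminus\{a\})\cup s$.

The *pivot* of a move is the label which it creates or removes.

**Proposition 1.** *A move turns the floret system of a staged tree $\mathcal T$ into the floret system of a statistically equivalent tree, which can be constructed in polynomial time. The pivot of a split is not a label of $\mathcal T$.*

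*Proof.* For a split, at every vertex with floret $t$ we hang the edges labeled by $U$ below one new edge with a new label. The result is a staged tree in which the new label has count vector $\sigma(U)$. By Lemma 1 this differs from all old labels. Give it probability $\sum_{b\in U}\theta_b$, and divide the probabilities on $U$ by this number. This is a bijection of parameter spaces which preserves $p$.

For a merge, note that $s\ne t$ because $a<\sigma(t)$. Any path from the root has at most as many edges labeled in $s$ as edges labeled $a$. Indeed, it extends to a leaf without using $a$ again, and at a leaf the two numbers agree.

Now walk down $\mathcal T$ while asking questions and keeping a queue, initially empty.

* At a vertex with floret $t$, ask for an element of $(t\setminus\{a\})\cup s$. If the answer lies in $s$, append it to the queue and follow $a$. Otherwise follow the answer.
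* At a vertex with floret $s$, ask nothing. Remove the first entry of the queue and follow it.
* At any other inner vertex, ask for an element of its floret and follow it.

By the counting above, the queue is nonempty whenever it is needed and empty at the end. The possible sequences of answers form a staged tree. Its leaves correspond bijectively to those of $\mathcal T$: to recover the answers from a path, move its $j$-th label in $s$ to the place of its $j$-th $a$, for every $j$. All counts other than that of $a$ are preserved, so this tree has the merged system. Splitting off $s$ undoes the merge, so the model is unchanged. ∎

**Definition 3 (Resize graph).** The *resize graph* $\mathcal G$ of a staged tree model $\mathcal M$ has as vertices the floret systems of all staged trees with model $\mathcal M$. Its edges are the moves, and $d$ denotes its path distance.

Two different moves at $F$ *clash* if they are merges with the same pivot, or if they split off two sets which intersect without one containing the other.

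**Lemma 2.** *Two different moves at $F$ which do not clash span a 4-cycle in which opposite edges have the same pivot.*

*Proof.* Perform one move after the other, adapting the second as follows. A floret to be merged is replaced by what the first move has made of it, which has the same total. A set $U$ to be split off becomes $(U\setminus\{a\})\cup s$ if the first move merged $s$ with pivot $a\in U$. It becomes $(U\setminus U')\cup\{\sigma(U')\}$ if the first move split off $U'\subsetneq U$. Otherwise it is unchanged. In each case it is still a proper subset of a floret and has at least two elements.

Both orders make the same substitutions and give the same florets. The two pivots differ, by assumption for two merges and by Proposition 1 otherwise. So the four systems are distinct. ∎

**Example 1.** The polynomial $\theta_0+(\theta_1+\theta_2)(\phi_1+\phi_2)$ is represented by the systems $\{\{\theta_0,\theta_1,\theta_2\},\{\phi_1,\phi_2\}\}$ and $\{\{\theta_0,\phi_1,\phi_2\},\{\theta_1,\theta_2\}\}$. Both are adjacent to $\{\{\theta_0,v\},\{\theta_1,\theta_2\},\{\phi_1,\phi_2\}\}$, where $v=\theta_1+\theta_2=\phi_1+\phi_2$ as count vectors.

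**Example 2.** The systems of the saturated model are the rooted trees with leaf set $\Omega$ and no unary vertices, and a merge contracts an edge. In this case Theorem 2 below amounts to the result of Billera, Holmes and Vogtmann [6] that tree space is CAT(0).

## 3 Statistical equivalence

### 3.1 An invariant of the model

We work in the rational vector space with one basis element $[v]$ for each nonzero $v\in\mathbb N^\Omega$. Put
$$\partial s=\sum_{a\in s}[a]-[\sigma(s)],\qquad u_F=\sum_{s\in F}\partial s .$$
The coefficient of $[v]$ in $u_F$ is
$$u_F(v)=\mathbb 1\{v\in\Theta_F\}-\#\{s\in F:\sigma(s)=v\}.\tag{1}$$

This is an analogue of Studený's standard imset [18]. It lists the rows of the Horn matrix of [9, Corollary 13], but unlike the minimal Horn matrix it does not combine proportional rows. We prove its invariance by counting the integer points of a logarithmic limit set, in the spirit of [5].

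Let $O(\mathcal M)$ be the set of $w\in\mathbb N^\Omega$ for which there are $p_\varepsilon\in\mathcal M$ with $p_\varepsilon(\omega)\asymp\varepsilon^{w(\omega)}$ for all $\omega$ as $\varepsilon\to0$. Here $\asymp$ means that the ratio stays between two positive constants.

**Proposition 2.** *Let $\mathcal T$ have system $F$. The map $\xi\mapsto\sum_a\xi_a a$ is a bijection from*
$$\{\xi\in\mathbb N^{\Theta_F}:\ \xi\text{ has a zero on every floret}\}$$
*onto $O(\mathcal M_{\mathcal T})$. The preimage of $w$ is given by*
$$\xi_a=m(z')-m(z)\quad\text{for any edge }z\to z'\text{ labeled }a,\tag{2}$$
*where $m(z)$ is the minimum of $w$ over the leaves below $z$.*

*Proof.* Given $\xi$, put $\theta_a=\varepsilon^{\xi_a}/\sum_{b\in s}\varepsilon^{\xi_b}$ for $a\in s\in F$. The denominator lies between $1$ and $|s|$, so $w=\sum\xi_aa$ belongs to $O(\mathcal M_{\mathcal T})$. From any vertex $z$ we can continue to a leaf along labels with $\xi_a=0$. Hence $m(z)$ is the sum of $\xi$ along the path to $z$. This proves (2) and injectivity.

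Conversely let $w\in O(\mathcal M_{\mathcal T})$. The probability under $p_\varepsilon$ of reaching $z$ is $\asymp\varepsilon^{m(z)}$. So $m$ vanishes at the root, and $\theta_a\asymp\varepsilon^{m(z')-m(z)}$ for every edge $z\to z'$ labeled $a$. Thus (2) does not depend on the edge. It defines a nonnegative integer vector with a zero on every floret, and summing along paths gives $w=\sum\xi_aa$. ∎

**Corollary 1.** *Two subsets of $\Theta_F$ which contain no floret and have the same total are equal. Moreover, $u_F$ is determined by $O(\mathcal M_{\mathcal T})$.*

*Proof.* The first claim is injectivity applied to indicator vectors. For the second, Proposition 2 gives the identity of formal power series
$$\sum_{w\in O(\mathcal M_{\mathcal T})}q^w=\prod_{s\in F}\frac{1-q^{\sigma(s)}}{\prod_{a\in s}(1-q^a)}=\prod_v(1-q^v)^{-u_F(v)} .$$
The exponents of such a product are determined by the series, by induction on $\|v\|$. ∎

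**Example 3.** When stages recur, the interpolating polynomial does not determine the model. Consider $\sum\alpha_{ig}\theta_{ij}\theta_{jk}\beta_{kl}$, with all five indices in $\{1,2\}$, and identify atoms with monomials. Reading the factors from left to right gives a staged tree for a homogeneous Markov chain. Reading them from right to left gives another, with the same labels. The recurring florets have totals $\mathbb 1\{i=h\}+\mathbb 1\{j=h\}$ in the first tree and $\mathbb 1\{j=h\}+\mathbb 1\{k=h\}$ in the second, for $h=1,2$. By Corollary 1 the models differ.

### 3.2 Comparing two floret systems

Let $F$ and $G$ be floret systems with $u_F=u_G$, and let $\Theta=\Theta_F\cup\Theta_G$. Extend $F$ and $G$ to partitions $F^+$ and $G^+$ of $\Theta$ by adding singletons. Since $\partial$ vanishes on singletons, the blocks of $F^+$ and of $G^+$ have the same multiset of totals. So we can pair the blocks of $F^+$ with blocks of $G^+$ of equal total.

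Regard each pair as a *node* $x$, with $\operatorname{out}(x)\in F^+$, $\operatorname{in}(x)\in G^+$ and total $\sigma(x)$. Regard each $a\in\Theta$ as an *arc* from the node with $a\in\operatorname{out}(x)$ to the node with $a\in\operatorname{in}(y)$. Loops and parallel arcs are allowed. We choose the pairing so that the number $\kappa$ of connected components is as large as possible, and call the resulting digraph $D(F,G)$.

For each atom $\omega$, the function $a\mapsto a(\omega)$ is a nonnegative circulation on $D(F,G)$. The sum of these circulations is positive on every arc, so each component is strongly connected. Each component also has a node with $\operatorname{out}(x)\in F$. Otherwise it would be a single directed cycle, whose arcs would be labels of neither $F$ nor $G$. Below, cycles are simple and directed.

**Lemma 3.** *Every nonempty union $K$ of components has a node $r$ with $\operatorname{out}(r)\in F$ and the following property. For any choice of one cycle in each component of $K$, there is an atom whose circulation on $K$ is a nonnegative combination of the chosen cycles and has positive flow through $r$.*

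*Proof.* In a tree with system $F$, take a vertex $z$ of least depth whose floret is $\operatorname{out}(r)$ for some node $r$ of $K$. Given the cycles, select one outgoing arc at every node of $K$. On a chosen cycle, select the arc of that cycle. Elsewhere, select the first arc of a shortest path to it. The selected arcs contain no other cycles.

Go to $z$ and continue to a leaf $\omega$, taking the selected label whenever the current floret belongs to $K$. An unselected arc of $K$ lies in a block of $F^+$ with at least two elements, so it is a label of $F$, and our path never uses it. Thus on $K$ the circulation of $\omega$ is supported on the selected arcs, and hence on the chosen cycles. It is positive on the arc selected at $r$. ∎

Apply the lemma to a single component $K$. It shows that every cycle of $K$ passes through $r$, and that a positive multiple of each cycle is the circulation on $K$ of some atom. We call $r$ the *root* of $K$ and the other nodes *inner*.

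Cutting $r$ into a source and a sink makes $K$ acyclic. Its cycles become the source-to-sink paths, which we call *routes*. Every node and every arc lies on a route. Since circulations are combinations of cycles, any two sets $A,B$ of arcs of $K$ satisfy
$$\sigma(A)=\sigma(B)\iff\text{every route has equally many arcs in }A\text{ and in }B.\tag{3}$$

**Proposition 3.**

1. *Distinct nodes of one component have distinct totals, and $\sigma(x)<\sigma(r)$ for each of its inner nodes $x$.*
2. *The inner nodes of $D(F,G)$ have distinct totals, and none of these totals lies in $\Theta_F\cap\Theta_G$.*

*Proof.* 1. Suppose that $x\ne y$ have the same total. By (3) they lie on the same routes. Say $x$ precedes $y$, where the root counts as the source. Let $Z$ be the set of arcs on paths from $x$ to $y$. Then $Z$ contains $\operatorname{out}(x)$ and $\operatorname{in}(y)$. It also contains every arc at a node strictly between $x$ and $y$, because such an arc lies on a route through one of $x,y$ and hence through both. It contains no arc of $\operatorname{in}(x)$ or $\operatorname{out}(y)$.

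Now pair $\operatorname{out}(x)$ with $\operatorname{in}(y)$, and $\operatorname{out}(y)$ with $\operatorname{in}(x)$. This detaches $Z$ from the rest of the component, contrary to the maximality of $\kappa$. Finally, $\sigma(x)\le\sigma(r)$ because every cycle passes through $r$.

2. Call inner nodes and arcs in $\Theta_F\cap\Theta_G$ *marked*, and let the total of an arc be the arc itself. We show that distinct marked objects $x,y$ have distinct totals. Each marked object is missed by some route of its component. For a node this follows from part 1 and (3). For an arc it holds because its tail has another outgoing arc.

Suppose that $x$ and $y$ lie in different components. Apply Lemma 3 to the union of these. By symmetry, its node $r$ lies in the component of $x$. Choose a cycle through $x$ and a cycle missing $y$. At the resulting atom the total of $x$ is positive and that of $y$ is zero.

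It remains to exclude an inner node $x$ and a marked arc $a=\sigma(x)$ in one component. By (3) they would lie on the same routes. If $x$ comes before $a$, divert a route through both at the tail of $a$, which is possible since $a\in\Theta_F$. If $x$ comes after $a$, enter the head of $a$ by another arc, which is possible since $a\in\Theta_G$. Either way we obtain a route through $x$ which misses $a$. ∎

**Theorem 1.** *For staged trees $\mathcal T,\mathcal S$ on $\Omega$ with systems $F,G$, the following are equivalent:*

1. $\mathcal M_{\mathcal T}=\mathcal M_{\mathcal S}$;
2. $O(\mathcal M_{\mathcal T})=O(\mathcal M_{\mathcal S})$;
3. $u_F=u_G$;
4. *$F$ and $G$ are connected by splits and merges.*

*In that case there is a path of $|F|+|G|-2\kappa$ moves from $F$ to $G$, along which the total of every inner node of $D(F,G)$ appears as a label.*

*Proof.* By Proposition 1 and Corollary 1 we only need to construct the path from condition 3. Treat the components one at a time. Start with the floret $R=\operatorname{out}(r)$ and process the inner nodes in a topological order. At each step, $R$ will be the set of arcs which lead from the source or a processed node to an unprocessed node or the sink. By (3), $\sigma(R)=\sigma(r)$.

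Let $x$ be the next node. Then $\operatorname{in}(x)\subseteq R$, and the inclusion is proper by Proposition 3. If $|\operatorname{in}(x)|\ge2$, split it off. Whether or not we split, $\sigma(x)$ is now a label in $R$. If $|\operatorname{out}(x)|\ge2$, merge that floret. Otherwise $\operatorname{out}(x)=\{\sigma(x)\}$. In both cases $R$ has become $(R\setminus\operatorname{in}(x))\cup\operatorname{out}(x)$, as required.

At the end $R=\operatorname{in}(r)$, so this block has at least two elements and belongs to $G$. After all components are treated, the system is $G$. We have used $|F|-\kappa$ merges and $|G|-\kappa$ splits. ∎

The equivalence of conditions 1 and 3 is a variant of [9, Corollary 16]. Condition 4 is a counterpart, for all staged trees, of the theorem of [14]. From now on we fix a model and write $u$ for its invariant.

## 4 The geometry of an equivalence class

### 4.1 Distances

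Let $W_F$ be the span of $\{\partial s:s\in F\}$. These vectors are linearly independent. Indeed, in a nontrivial combination, a label of least norm among the florets involved is not the total of any of them, and so has a nonzero coefficient.

A *relation* between $F$ and $G$ is an identity
$$\sum_{s\in F}c_s\,\partial s=\sum_{s\in G}c'_s\,\partial s .$$

**Lemma 4.** *Coefficients $(c,c')$ form a relation if and only if they are constant on the florets of each component of $D(F,G)$. In particular $\dim(W_F\cap W_G)=\kappa$.*

*Proof.* Summing over the nodes of one component gives $\sum\partial\operatorname{out}(x)=\sum\partial\operatorname{in}(x)$. So such coefficients form a relation.

Conversely, take a relation. Give each added singleton $\{a\}$ the coefficient of the floret which contains $a$ in the other system. For an arc $a$ from $x$ to $y$, and for a node $x$, put
$$\delta(a)=c_{\operatorname{out}(x)}-c'_{\operatorname{in}(y)},\qquad \epsilon(x)=c_{\operatorname{out}(x)}-c'_{\operatorname{in}(x)}.$$
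Then $\delta(a)=0$ unless $a\in\Theta_F\cap\Theta_G$, and the relation reads
$$\sum_a\delta(a)[a]=\sum_x\epsilon(x)[\sigma(x)].\tag{4}$$

We show by induction on $\|v\|$ that $\delta$ and $\epsilon$ vanish on all arcs and nodes of total $v$. Let $r$ be a root of total $v$. All inner nodes and arcs of its component have smaller totals, by Proposition 3 and because $|\operatorname{out}(r)|\ge2$. So the coefficients are constant along a route, and $\epsilon(r)=0$. By Proposition 3.2, at most one other term of (4) can contribute to the coefficient of $[v]$. It vanishes too. ∎

**Proposition 4.** *For all $F,G\in\mathcal G$,*
$$d(F,G)=|F|+|G|-2\dim(W_F\cap W_G)=2\dim(W_F+W_G)-|F|-|G|.\tag{5}$$
*In particular $W_F$ determines $F$, and the path in Theorem 1 is a geodesic.*

*Proof.* The expression in (5) is the usual metric on subspaces. If a split replaces $t$ by $U$ and $t'$, then $\partial t=\partial U+\partial t'$. So adjacent systems have subspaces at distance one, which gives the lower bound on $d$. Theorem 1 and Lemma 4 give the upper bound. ∎

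### 4.2 The median property

Given a target $G$, we call a move at $F$ *descending* if it decreases the distance to $G$.

**Lemma 5.**

1. *Merging $s$ into $t$ is descending if and only if $s$ and $t$ lie in one component of $D(F,G)$. The node of $s$ is then inner. A label $a\in\Theta_F$ is the pivot of no descending merge if $a\in\Theta_G$, and of exactly one otherwise.*
2. *If splitting $U$ off $t$ is descending, then the component of $t$ contains a floret of $G$ with total $\sigma(U)$.*
3. *Two descending moves never clash.*

*Proof.* 1. The subspace of the merged system consists of the combinations with $c_s=c_t$. By (5) the merge descends exactly when this subspace contains $W_F\cap W_G$. Lemma 4 gives the first claim. Since $\sigma(s)<\sigma(t)$, the node of $s$ is then inner, and by Proposition 3.2 its total is not in $\Theta_G$.

If $a\notin\Theta_G$, the head $x$ of the arc $a$ has $\operatorname{in}(x)=\{a\}$. As $\{a\}\notin F^+$, the block $\operatorname{out}(x)$ is a floret of $F$ with total $a$, in the same component as $a$. By Proposition 3.1 it is the only one.

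2. Let $F_1$ be the new system, with $t$ replaced by $U$ and $t'$, and let $v=\sigma(U)$. The merge back to $F$ is not descending, so $U$ and $t'$ lie in different components of $D(F_1,G)$. Let $s_0$ be the block of $G^+$ paired with $U$. It is not $\{v\}$, since otherwise the arc $v$ would join these components. So $s_0$ is a floret of $G$.

Every relation between $F$ and $G$ is also a relation between $F_1$ and $G$, with $c_U=c_{t'}=c_t$. By Lemma 4 it satisfies $c'_{s_0}=c_t$. By Lemma 4 again, $s_0$ and $t$ lie in one component of $D(F,G)$.

3. For merges this follows from part 1. Suppose that the splits of $U,U'\subset\operatorname{out}(y)$ clash and both descend. By part 2, the component of $y$ has inner nodes $x,x'$ with totals $\sigma(U),\sigma(U')$. By (3), a route passes through $x$ exactly when it uses an arc of $U$, and similarly for $x'$ and $U'$.

Take a route $P$ through an arc of $U\cap U'$. It contains $x$ and $x'$. Both come after $y$, since otherwise we could divert $P$ at $y$ along an arc outside $U$ or outside $U'$. By symmetry, assume that $x$ does not come after $x'$. A route through an arc of $U\setminus U'$ reaches $x$ after that arc. Follow it as far as $x$ and continue along $P$. This route passes through $x'$ and uses no arc of $U'$, a contradiction. ∎

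**Theorem 2.** *The resize graph of every staged tree model is a median graph. In each of its 4-cycles, opposite edges have the same pivot.*

*Proof.* We verify criterion (M1) of the appendix. The graph is connected by Theorem 1. It is bipartite because each move changes $|F|$ by one.

Let two descending moves lead from $F$ to $F_1\ne F_2$. By Lemmas 5 and 2 they span a 4-cycle, with fourth vertex $F_3$ say. We claim that $d(F_3,G)=d(F,G)-2$.

*Two merges.* Comparing dimensions gives $W_{F_3}=W_{F_1}\cap W_{F_2}$. This contains $W_F\cap W_G$, and the claim follows from (5).

*Two splits.* By (5), $W_{F_1}$ and $W_{F_2}$ lie in $W_F+W_G$. So does their sum $W_{F_3}$, and the claim follows from (5).

*A merge and a split.* Let $F_1$ arise by merging $s$ into $t$ with pivot $a$, and $F_2$ by splitting off $U$. Then $a\notin\Theta_G$. So at $F_2$ there is exactly one descending merge with pivot $a$, of a floret $\tilde s$ say. We have $\tilde s\ne U$, because $\sigma(U)\notin\Theta_F$. Hence $\tilde s$ is a floret $s_1\in F$, or what remains of such a floret after the split, and $\sigma(s_1)=a$.

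Every relation between $F$ and $G$ is one between $F_2$ and $G$, and therefore satisfies $c_{s_1}=c_t$. So merging $s_1$ is descending at $F$, and Lemma 5.1 gives $s_1=s$. Thus the descending merge at $F_2$ leads to $F_3$.

Next let $d(F,G)=2$. If $|F|=|G|$, a common neighbor has subspace $W_F\cap W_G$ or $W_F+W_G$. If $|F|=|G|+2$, a common neighbor arises by the descending merge at one of the two labels in $\Theta_F\setminus\Theta_G$. So there are at most two common neighbors, and (M1) applies.

Finally, in any 4-cycle take $G$ opposite to $F$. The claim gives $F_3=G$, so the cycle is one of those in Lemma 2. ∎

Let $L_v$ be the set of systems in $\mathcal G$ which have $v$ as a label.

**Corollary 2.** *Each $L_v$ is convex, and so is the set of systems containing a given floret. Hence, if every two of the florets $s_1,\dots,s_n$ occur together in some tree representing the model, then all of them occur together in one such tree.*

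*Proof.* By Lemma 5.1, a descending move never removes a label of the target. If $s\in F\cap G$, then Lemma 4, applied to the relation $\partial s=\partial s$, shows that the component of $s$ contains no other floret. By Lemma 5 no descending move alters $s$. The last claim is the Helly property in (M2). ∎

So background knowledge about mechanisms is consistent as soon as it is consistent in pairs.

## 5 From a tree to its essential graph

### 5.1 The core and its half-spaces

Call a label $v$ *redundant* if $u(v)=0$. By (1), this means that exactly one floret has total $v$. Such a label only groups some outcomes of a larger floret.

**Definition 4 (Core and essential graph).** The *core* $\mathcal C$ is the subgraph of $\mathcal G$ induced by the systems without redundant labels. The *essential graph* $\mathcal E$ has the half-spaces of $\mathcal C$ as vertices, two of them being adjacent if they are disjoint. A floret is *compelled* if it belongs to every system in $\mathcal C$.

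All three notions depend only on the model. The *edge ideal* of $\mathcal E$ has one indeterminate for each vertex and is generated by the products over edges.

**Theorem 3.** *Suppose that the model is represented by a tree with $k$ stages.*

1. *The core is convex in $\mathcal G$, and hence is a median graph. Every system in $\mathcal G$ arises from exactly one system in $\mathcal C$ by splits with redundant pivots.*
2. *The essential graph has at most $4k$ vertices.*
3. *Sending a system to the set of half-spaces which contain it is a bijection from $\mathcal C$ to the maximal independent sets of $\mathcal E$. Taking complements gives a bijection to the minimal primes of the edge ideal.*

*Proof.* 1. Let $F,G\in\mathcal C$. A merge creates no label. By Lemma 5.2, the pivot $v$ of a descending split is the total of a floret of $G$. Either $v\in\Theta_G$, or $u(v)<0$ by (1). In both cases $v$ is not redundant. So $\mathcal C$ is convex.

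Each redundant label is the pivot of exactly one merge, and these merges commute by Lemma 2. Performing all of them gives the unique system in question.

2. The pivot $v$ of an edge of $\mathcal C$ satisfies $u(v)<0$. By (1), every system in $\mathcal C\cap L_v$ admits exactly $1-u(v)$ merges with pivot $v$. The set $\mathcal C\cap L_v$ is convex and therefore connected. Its edges have other pivots, so they span 4-cycles with these merges. By (M3) we obtain:

> $(\ast)$ The half-spaces defined by edges of $\mathcal C$ with pivot $v$ are those defined by the $1-u(v)$ merges at any one system in $\mathcal C\cap L_v$.

Now $1-u(v)\le-2u(v)$, and the sum of $-u(v)$ over all $v$ with $u(v)<0$ is at most $k$ by (1). So there are at most $2k$ complementary pairs of half-spaces.

3. This is the standard duality between a median graph and its half-spaces [2, 4]. By the Helly property, the members of an independent set have a system in common. The half-spaces containing a given system form a maximal independent set, since they include one from each complementary pair. Distinct systems are separated by a half-space. Finally, the minimal primes of an edge ideal are generated by the minimal vertex covers. ∎

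### 5.2 The algorithm `Expose`

The core can be exponentially large, so we must find $\mathcal E$ without traversing it. The following algorithm decides whether a vector can be made a label. It uses Proposition 1 to update the tree after each move.

> **Algorithm `Expose`.**
>
> *Input:* a staged tree with system $F$, and a nonzero $v\in\mathbb N^\Omega$.
>
> *Output:* a tree whose system is the gate of $F$ in $L_v$, or "none" if $L_v=\emptyset$.
>
> 1. If $v\in\Theta_F$, return the current tree. Otherwise set $w=v$.
> 2. Using (2), find the set $U\subseteq\Theta_F$ which contains no floret and has total $w$. If there is no such set, return "none".
> 3. If $U$ lies in a single floret, split it off and go to Step 1.
> 4. Choose a floret $s$ meeting $U$ for which $\|\sigma(s)\|$ is least.
> 5. If $\sigma(s)\in\Theta_F$, merge $s$ and go to Step 1. Otherwise set $w=\sigma(s)$ and go to Step 2.
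>
> Also return "none" after more than $2|\Omega|$ moves, or after more than $|\Omega|$ executions of Step 2 without a move.

**Proposition 5.** *`Expose` is correct and runs in polynomial time.*

*Proof.* All trees involved have $|\Omega|$ leaves, so the running time is polynomial. Every move made is legal, so the output is "none" if $L_v=\emptyset$.

Let $G\in L_v$ and $v\notin\Theta_F$. We show that the algorithm reaches a move and that this move descends towards $G$. We maintain the following property at Step 2: $w$ is not in $\Theta_F$ and is the total of an inner node $y$ of $D(F,G)$. At first $y$ is the node with $\operatorname{out}(y)=\{v\}$.

In the component of $y$, let $B$ be the set of nodes from which every path to the sink passes through $y$. It contains $y$, but neither the source nor the sink. Let $U'$ be the set of arcs entering $B$ from outside. A route through $y$ uses exactly one such arc, and other routes use none. So $\sigma(U')=w$ by (3).

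The tail $x$ of an arc in $U'$ also has an outgoing arc outside $U'$, because $x\notin B$. Thus $U'$ is a subset of $\Theta_F$ containing no floret. By Corollary 1, Step 2 finds $U=U'$.

If Step 3 applies, it produces a neighbor of $F$ in $L_w$, which must be the gate of $F$ in $L_w$. The geodesic from $F$ to $G$ in Theorem 1 meets $L_w$. So this split is descending.

Otherwise $U$ meets at least two florets of the component. The root has the largest total, so Step 4 chooses $s=\operatorname{out}(y')$ for an inner node $y'$, which strictly precedes $y$. If $\sigma(s)\in\Theta_F$, then $\sigma(s)\notin\Theta_G$ by Proposition 3.2. So there is a descending merge with this pivot. Its floret belongs to an inner node of total $\sigma(s)$, and by Proposition 3.2 that node is $y'$. Hence Step 5 makes a descending move. If $\sigma(s)\notin\Theta_F$, our property holds with $y'$ in place of $y$. By acyclicity this happens fewer than $|F|$ times in a row.

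Since $|F|,|G|<|\Omega|$ and $d(F,G)\le|F|+|G|$, neither bound is exceeded. The final system lies in $L_v$ and on a geodesic from $F$ to every $G\in L_v$. So it is the gate. ∎

**Theorem 4.** *From any staged tree one can compute in polynomial time its essential graph, its compelled florets, and a tree for any prescribed maximal independent set of the essential graph.*

*Proof.* First merge away all redundant labels. Run `Expose` for each $v$ with $u(v)<0$. If $L_v$ is nonempty, it meets $\mathcal C$ by Theorem 3.1, and then by convexity the gate lies in $\mathcal C$. By $(\ast)$, the merges with pivot $v$ at these gates provide a defining edge for every half-space. Membership in a half-space can then be tested by (5).

Next we compute the gate of a system $X\in\mathcal C$ in a half-space $H$ not containing it. By (M3) and Theorem 2, all edges entering $H$ have the same pivot $v$. So every geodesic from $X$ to $H$ meets $L_v$. The gate $X'$ of $X$ in $L_v$ therefore lies on a geodesic from $X$ to each point of $H$. If $X'\in H$, it is the required gate. Otherwise, by $(\ast)$, one of the merges with pivot $v$ leads from $X'$ into $H$, and its result is the gate.

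To test whether half-spaces $H'$ and $H$ meet, take a known $X\in H'$. By convexity they meet if and only if the gate of $X$ in $H$ lies in $H'$. This determines $\mathcal E$.

Given a maximal independent set, pass to the gate in each of its members in turn. Each step follows a geodesic towards their common system, so it leaves no earlier member. We end at that system.

Finally, consider the starting system in $\mathcal C$ and the endpoints of the defining edges found above. If a floret belongs to all of these, then the convex set of core systems containing it meets every half-space. By (M3) this set is all of $\mathcal C$. So these common florets are exactly the compelled ones. ∎

### 5.3 Discussion of the algorithm

In [12], minimal primes supply candidates for a root floret, and each candidate must be tested recursively. Here there is a single quadratic square-free monomial ideal, and each of its minimal primes is a parametrization. By Remark 1, the effect of intervening on a compelled floret is the same throughout the core. Theorem 4 finds these florets without listing the class.

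Our results concern floret systems. In the square-free case the trees with a given system are easy to generate, because a floret met by all paths below a vertex can be swapped up to that vertex [13, Section 2.1]. We do not describe the bracketings of a fixed system when stages recur, and we do not treat infinite trees.

## 6 Which equivalence classes occur

Call a system *reduced* if it admits no merge. By (1), the labels of a reduced system are the vectors with $u(v)=1$, and these are labels of every system. So the reduced systems are the smallest parametrizations of the model, and they share one interpolating polynomial. Two of them at distance two differ by a *flip*: a split followed by a merge with the same pivot, as in Example 1.

**Theorem 5.** *Every finite median graph is isomorphic to the graph of reduced systems and flips of some square-free staged tree.*

*Proof.* Represent the graph as in (M4), by a poset $P$ with conflict relation $\#$. Fix $m\ge1$ and define, for $i\in P$,
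$$f_i=\beta_i+\beta_i'+\sum_{j>i}\beta_{ij}f_j,$$
$$c=\alpha_0+\alpha_0'+\sum_{i\in P}(\alpha_i+\alpha_i')f_i+\sum_{\{i,j\}:\,i\#j}(\gamma_{ij,1}+\dots+\gamma_{ij,m})f_if_j.\tag{6}$$
We read $f_if_j$ as the tree of $f_i$ with a copy of the tree of $f_j$ at each leaf. Then (6) is a staged tree whose root floret consists of all $\alpha$'s and $\gamma$'s. It is square-free because conflicting elements have no common upper bound. Put
$$A_j=\{\alpha_j,\alpha_j'\}\cup\{\beta_{ij}:i<j\}\cup\{\gamma_{ij,l}:i\#j,\ l\le m\},\qquad B_j=\{\beta_j,\beta_j'\}\cup\{\beta_{ji}:i>j\}.$$
A path uses a label in $A_j$ exactly when it meets the floret $B_j$. So both sets have the same total $v_j$. Among the vectors $v_i$, only $v_j$ is nonzero on the atoms $\alpha_j\beta_j$ and $\alpha_j'\beta_j'$, and these two atoms share no label. Thus the $v_j$ are distinct and are not labels.

For a consistent ideal $J$, let $F_J$ consist of the sets $A_j$ for $j\in J$, the sets $B_j$ for $j\notin J$, and the set $R_J$ of all remaining labels. The system of our tree is $F_\emptyset$. Its totals are the $v_j$ and the all-ones vector, which is never a label by Lemma 1. So $F_\emptyset$ is reduced, and the pivot of any flip is some $v_j$.

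Suppose that $F_J$ is a reduced system of the model, and let $j\notin J$. The set $A_j$ contains no floret of $F_J$, since each floret contains $\alpha_0$, some $\beta_i$, or some $\alpha_i$ with $i\in J$. By Corollary 1, a split with pivot $v_j$ must split off $A_j$. As $\alpha_j\in R_J$, this is possible exactly when $A_j\subset R_J$. That holds exactly when $J$ contains every $i<j$ and no $i$ in conflict with $j$. The flip then leads to $F_{J\cup\{j\}}$.

For $j\in J$, the same argument shows that a flip with pivot $v_j$ exists exactly when $B_j\subset R_J$. This says that $j$ is maximal in $J$, and the flip leads to $F_{J\setminus\{j\}}$.

So the $F_J$ form a component of the flip graph which is isomorphic to the given graph. There is no other component. Indeed, two reduced systems have the same labels, so the path between them in Theorem 1 consists of flips. ∎

**Corollary 3.** *Given a square-free staged tree:*

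1. *Counting the reduced systems of its model is #P-hard, and has no fully polynomial randomized approximation scheme unless NP = RP.*
2. *Counting the staged trees with the same interpolating polynomial is #P-hard, even when all of them are statistically equivalent.*

*Proof.* Let $\Gamma$ be a graph on $n\ge1$ vertices. Take $P$ to be the antichain on these vertices, with the edges of $\Gamma$ as conflicts. The tree (6) has size polynomial in $n$ and $m$, and its reduced systems correspond to the independent sets of $\Gamma$. Counting independent sets is #P-hard [16], and has no such approximation scheme unless NP = RP [11]. This proves part 1.

For part 2, consider any staged tree with polynomial $c$. Its root floret meets each monomial exactly once [12, Proposition 3]. The monomials of $(\alpha_i+\alpha_i')(\beta_i+\beta_i')$ force it to contain one of the pairs $\{\alpha_i,\alpha_i'\}$, $\{\beta_i,\beta_i'\}$ and to avoid the other. The remaining monomials then force it to be $R_J$ for an independent set $J$.

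For $j\notin J$, the subtree below $\alpha_j$ shows that $B_j$ is a floret. For $i\in J$, the floret immediately below $\beta_i$ or $\beta_i'$ contains $\alpha_i$. It therefore avoids these $B_j$ and equals $A_i$. The only freedom left is the order of $B_i$ and $B_j$ below each $\gamma_{ij,l}$ with $i,j\notin J$. Every choice gives a tree with system $F_J$.

The number of trees is thus $\sum_J2^{m\,e(J)}$, where $e(J)$ counts the edges with no endpoint in $J$. For $m=n+1$, its remainder modulo $2^m-1$ is the number of independent sets of $\Gamma$. ∎

## 7 An application

The staged tree fitted to the Christchurch data and analyzed in [12, Section 7] has 24 atoms. Its interpolating polynomial is
$$a_1(h_1+h_2)\ell+(a_2+a_3)(h_1\ell+h_2\ell')+(a_4+a_5)\ell',$$
where $\ell=l_1+l_2+l_3$ and $\ell'=l_4+l_5+l_6$. The letters $a$, $h$ and $l$ refer to access to credit, hospital admission and life events.

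Reading labels as count vectors, $u$ is negative at four places. These are the all-ones vector, $\ell$, $\ell'$, and $v=a_1+a_2+a_3=h_1+h_2$. For $w=\ell$, formula (2) gives $\xi_{h_1}=0$ below $a_1$ and $\xi_{h_1}=1$ below $a_2$. So $\ell\notin O(\mathcal M)$, and $\ell$ is never a label. The same holds for $\ell'$, using $h_2$.

Hence $v$ is the only pivot in the core, and the core is a path $F_1,F_0,F_2$. Each of these systems contains $\{l_1,l_2,l_3\}$ and $\{l_4,l_5,l_6\}$. Their other florets are as follows.

| System | Other florets | Systems arising by redundant splits |
|---|---|---|
| $F_1$ | $\{a_1,\dots,a_5\},\ \{h_1,h_2\}$ | $(236-16)\cdot16=3520$ |
| $F_0$ | $\{v,a_4,a_5\},\ \{a_1,a_2,a_3\},\ \{h_1,h_2\}$ | $4\cdot4\cdot16=256$ |
| $F_2$ | $\{h_1,h_2,a_4,a_5\},\ \{a_1,a_2,a_3\}$ | $(26-4)\cdot4\cdot16=1408$ |

The last column includes the system itself. It uses the numbers $1,4,26,236$ of hierarchies on $2,3,4,5$ labels, and subtracts those which create $v$. By Theorem 3 the model has exactly $5184$ staged tree parametrizations. The four trees found in [12] realize two of them, $F_1$ and $F_2$.

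Let $e_i$ be the half-space $\{F_i\}$, for $i=1,2$, and let $\bar e_i$ be its complement. The essential graph is a path on four vertices, with edge ideal
$$\langle \bar e_1e_1,\ e_1e_2,\ e_2\bar e_2\rangle=\langle\bar e_1,e_2\rangle\cap\langle e_1,e_2\rangle\cap\langle e_1,\bar e_2\rangle .$$
The three primes correspond to $F_1$, $F_0$ and $F_2$.

The two florets for life events are compelled, and no others are. Apart from redundant groupings, the reversal of access to credit and hospital admission observed in [12] is therefore the only disagreement about mechanisms in the entire statistical equivalence class.

## Appendix: Median graphs

A connected graph is *median* if for any three vertices there is exactly one vertex which lies on a geodesic between each two of them. These are the graphs of CAT(0) cube complexes [7]. A set of vertices is *convex* if it contains all geodesics between its members. An edge $XY$ of a median graph defines two *half-spaces*: the set of vertices closer to $X$ than to $Y$, and its complement.

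We use the following facts about finite graphs. See [3, 15] for the first three and [2, 4] for the last.

**(M1)** A connected bipartite graph is median if it satisfies two conditions. First, no two vertices have three common neighbors. Second, whenever two distinct neighbors of $F$ are closer to $G$ than $F$ is, they have a common neighbor at distance $d(F,G)-2$ from $G$.

**(M2)** In a median graph, every nonempty convex set $S$ induces a median graph. Every vertex $X$ has a *gate* in $S$, that is, a unique vertex of $S$ which lies on a geodesic from $X$ to each vertex of $S$. Pairwise intersecting convex sets have a common vertex (the Helly property).

**(M3)** In a median graph, half-spaces are convex, and every nonempty convex set is an intersection of half-spaces. An edge between a half-space and its complement defines that pair of half-spaces. Two edges define the same pair exactly when they are linked by a sequence of edges in which consecutive ones are opposite in a 4-cycle.

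**(M4)** For every median graph there is a finite poset with a symmetric irreflexive *conflict* relation $\#$, such that $i\#j$ and $j\le l$ imply $i\#l$, which represents it as follows. The vertices are the order ideals containing no conflicting pair, called *consistent*. Two of them are adjacent if they differ by one element.
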